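\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Lip}{Lip}

\title{On the differentiability of cone-paraconvex mappings
which are not strongly paraconvex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strongly cone-paraconvex mappings into a weakly sequentially complete
Banach space with a normal cone have directional derivatives everywhere.
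We determine what is left of this theorem when the word ``strongly'' is
omitted. For every modulus which fails the Dini condition and every
Banach space $Y$ of dimension at least two, either all mappings
$\R^d\to Y$ which are paraconvex with respect to a normal cone are
differentiable almost everywhere, or some such curve has no directional
derivative at any point. The alternative is decided by the convergence
of $Y$-valued dyadic martingales with prescribed bounds on the
increments. For the positive cone of a Banach lattice the criterion is
finite cotype together with the Weiss--Zygmund square summability
condition.
\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification.}
Primary 49J50; Secondary 26B25, 46B09, 46B40

\noindent{\bf Keywords:} directional derivative, normal cones, paraconvex
mappings, Zygmund class, martingales, cotype, superreflexivity

\section{Introduction}

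Rolewicz \cite{R1} distinguished two kinds of approximate convexity with
a modulus $\alpha$, namely $\alpha$-paraconvexity and strong
$\alpha$-paraconvexity. Tabor and Tabor \cite{TT2} showed that the
resulting classes are different. For vector-valued mappings,
differentiability has been studied in the strong case. Rolewicz
\cite{R2} treated finite-dimensional range spaces. Bednarczuk and
Le\'sniewski \cite{BL1}, extending a theorem of Valadier \cite{V},
obtained directional derivatives at every point when the range is weakly
sequentially complete and the cone is normal. See \cite{L} for a partial
converse and \cite{BL2} for G\^ateaux differentiability.

Throughout, $\alpha:\R_+\to\R_+$ is nondecreasing and $\alpha(t)=o(t)$ as
$t\to0^+$. Let $Y$ be a real Banach space ordered by a closed convex cone
$K$, let $k\in K$, and let $A$ be a convex subset of a normed space. We
call $F:A\to Y$ {\em $\alpha$-$k$ paraconvex} if, for some $C>0$,
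\begin{equation}\label{def}
F(\lambda x_1+(1-\lambda)x_2)\le\lambda F(x_1)+(1-\lambda)F(x_2)
+C\alpha(\|x_1-x_2\|)k
\end{equation}
for all $x_1,x_2\in A$ and $\lambda\in[0,1]$. In the definition of a
{\em strongly} $\alpha$-$k$ paraconvex mapping the last term is
multiplied by $\min\{\lambda,1-\lambda\}$. This factor makes the
difference quotients almost monotone, and the proof in \cite{BL1} rests
on that property.

The size of $\alpha$ will be measured by the numbers
\begin{equation}\label{omega}
\omega_n:=2^n\tilde\alpha(2^{-n}),\quad n\ge0,\qquad\text{where}\quad
\tilde\alpha(t):=\inf_{j=0,1,2,\dots}4^j\alpha(2^{-j}t).
\end{equation}
If $\alpha(t)/t^2$ is nonincreasing, then $\tilde\alpha=\alpha$, and
$\sum\omega_n^p<\infty$ means that
$\int_0^1(\alpha(t)/t)^p\,dt/t<\infty$. Under the Dini condition
$\sum\omega_n<\infty$, paraconvexity implies strong paraconvexity with
another modulus. For this we refer to Tabor and Tabor \cite{TT1},
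Zaj\'\i\v cek \cite{Z} and Remark \ref{dini} below.

Beyond the Dini condition, the closest results known to us concern scalar
functions and {\em two-sided} estimates of second differences. Weiss and
Zygmund \cite{WZ} proved that a continuous function with
$|f(x+t)+f(x-t)-2f(x)|\le Ct|\log t|^{-\gamma}$ is differentiable almost
everywhere if $\gamma>1/2$, and that this fails for $\gamma=1/2$. See
Stein and Zygmund \cite{SZ} for general square integrability conditions,
and Donaire, Llorente and Nicolau \cite{DLN} for the use of dyadic
martingales in this subject. Inequality \eqref{def} bounds the second
differences only from below, and only in the sense of the order. Their
norms need not even be $o(t)$, as $f(x)=|x|$ shows.

In this paper we ask which mappings satisfying \eqref{def} must have
derivatives when the Dini condition fails. The main result (Theorem
\ref{main}) is the following alternative for $\dim Y\ge2$. If all dyadic
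martingales in $Y$ with increments bounded by $\omega_n$ converge almost
surely, then, for any normal cone, all $\alpha$-$k$ paraconvex mappings
on $\R^d$ are differentiable almost everywhere. Otherwise, for any normal
cone with interior points, some $\alpha$-$k$ paraconvex curve has no
directional derivative anywhere. Theorem \ref{lattice} gives the exact
criterion for positive cones of Banach lattices. As far as we know, the
positive part is new already for $Y=\R$, where it is a one-sided form of
the Weiss--Zygmund theorem.

For instance, let $\alpha(t)=t|\log t|^{-\gamma}$ near $0$, with
$0<\gamma\le1$. If $L^p[0,1]$, $1\le p<\infty$, carries its usual order,
then all paraconvex mappings are differentiable almost everywhere exactly
when $\gamma>1/2$. If it is ordered by a normal cone with interior
points, the condition becomes $\gamma>\max\{1/p,1/2\}$.

\section{Preliminary facts}

All cones below are closed, convex and {\em normal}. We use normality in
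the following form: there is $\kappa\ge1$ such that
\begin{equation}\label{normal}
-v\le y\le v\quad\Longrightarrow\quad\|y\|\le\kappa\|v\|.
\end{equation}
The function $\tilde\alpha$ is nondecreasing, $\tilde\alpha\le\alpha$ and
$\tilde\alpha(2t)\le4\tilde\alpha(t)$. Hence
\begin{equation}\label{ratio}
\omega_n\to0,\qquad\tfrac12\omega_n\le\omega_{n+1}\le2\omega_n.
\end{equation}
Put $\Delta_hF(x):=F(x+h)+F(x-h)-2F(x)$. For every positive integer $N$,
\begin{equation}\label{fejer}
\Delta_{Nh}F(x)=\sum_{|j|<N}(N-|j|)\,\Delta_hF(x+jh),
\end{equation}
and the coefficients add up to $N^2$. If $F$ satisfies \eqref{def}, then
$\Delta_hF(x)\ge-2C\alpha(2\|h\|)k$. Using \eqref{fejer} with $N$ a power
of $2$, and the closedness of $K$, we improve this to
\begin{equation}\label{second}
\Delta_hF(x)\ge-2C\tilde\alpha(2\|h\|)k\ge-8C\tilde\alpha(\|h\|)k
\qquad(x\pm h\in A).
\end{equation}

\begin{lemma}\label{cont}
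Let $A\subset\R^d$ be open and convex, and let $F:A\to Y$ be $\alpha$-$k$
paraconvex. Then $F$ is continuous. If $Y$ is a Banach lattice and
$K=Y_+$, then $F$ is also locally order bounded.
\end{lemma}

\begin{proof}
We may work at $0\in A$ and assume $F(0)=0$. Let $Q\subset A$ be a closed
cube centred at $0$. By repeated use of \eqref{def} there is $c$ such
that, for $x\in Q$, the vector $F(x)-ck$ is majorized by a convex
combination of the values of $F$ at the vertices of $Q$. Moreover,
\begin{equation}\label{reflect}
F(x)\ge-F(-x)-2C\alpha(2\|x\|)k.
\end{equation}
So $F$ is norm bounded on $Q$ by normality, and order bounded on $Q$ in
the lattice case. For small $x\ne0$ and $t=\|x\|^{1/2}$ we have
$F(x)\le tF(x/t)+C\alpha(t)k$, and the right side tends to $0$ with $x$.
By \eqref{reflect} and normality, $F(x)\to0$.
\end{proof}

\begin{remark}[cf.\ \cite{TT1}]\label{dini}
Suppose that $\sum\omega_n<\infty$ and that $F$ satisfies \eqref{def} on
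an open convex set. The function
$\beta(t):=\sum_{j\ge0}2^j\tilde\alpha(2^{-j}t)$ is nondecreasing and
$o(t)$. Expand the continuous mapping
$\lambda\mapsto F(\lambda x_1+(1-\lambda)x_2)$ in the Faber--Schauder
series. The tents of generation $j$ are at most
$2^{j+1}\min\{\lambda,1-\lambda\}$, and by \eqref{second} their
coefficients are at most $C\tilde\alpha(2^{-j}\|x_1-x_2\|)k$. Thus $F$ is
strongly $\beta$-$k$ paraconvex, which is the case studied in \cite{BL1}.
\end{remark}

In view of this remark, {\em we assume from now on that}
\begin{equation}\label{nondini}
\sum_n\omega_n=\infty.
\end{equation}
By \eqref{ratio}, all $\omega_n$ are then positive.

Let $\eps_1,\eps_2,\dots$ be independent random signs. A {\em dyadic
martingale} is the sequence of partial sums of a series $\sum\eps_iv_i$,
where $v_i$ is a $Y$-valued function of $\eps_1,\dots,\eps_{i-1}$. For a
nonnegative sequence $a=(a_1,\dots,a_N)$ put
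\[
M_Y(a):=\sup\Big\{\E\Big\|\sum_{i=1}^N\eps_iv_i\Big\|:\
\|v_i\|\le a_i\text{ everywhere}\Big\}.
\]
For infinite sequences we take the supremum over initial segments. The
functional $M_Y$ is monotone and positively homogeneous, and it does not
change when zeros are inserted or deleted (condition on the unused
signs). It is countably subadditive (split each $v_i$ proportionally). If
$Y\ne\{0\}$, Khintchine's inequality gives
\begin{equation}\label{khin}
2^{-1/2}\|a\|_2\le M_\R(a)\le M_Y(a)\le\|a\|_1.
\end{equation}
Our basic condition on the pair $Y,\alpha$ is
\begin{equation}\tag{M}\label{M}
\lim_{n\to\infty}M_Y\big((\omega_m)_{m\ge n}\big)=0.
\end{equation}

For finite $a$ we shall use the Bellman functions
\begin{equation}\label{bellman}
U_N(y):=\|y\|,\qquad
U_{i-1}(y):=\sup_{\|z\|\le a_i}\tfrac12\big(U_i(y+z)+U_i(y-z)\big).
\end{equation}
They are convex and $1$-Lipschitz, $U_i\le U_{i-1}$, and $U_0(0)=M_Y(a)$.

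The space $Y$ has {\em cotype} $r\in[2,\infty)$ if
$\sum\|y_l\|^r\le c_r^r\,\E\|\sum\eps_ly_l\|^r$ for some $c_r$ and all
finite families $(y_l)$. It then has every larger cotype. It has
{\em martingale type} $p\in(1,2]$ if
$\E\|\sum\eps_iv_i\|^p\le c\sum\E\|v_i\|^p$ for some $c$ and all finite
dyadic martingales. We need the following classical results.

\begin{theorem}\label{known}
\begin{itemize}
\item[(a)] {\rm(James, Enflo, Pisier; see \cite{P}.)} A superreflexive
space has finite cotype and martingale type $p$ for some $p>1$. If $Y$ is
not superreflexive, there is $\delta>0$ such that for every $N$ the unit
ball of $Y^*$ contains all values of some
$y_0^*+\sum_{i\le N}\eps_iv_i^*(\eps_1,\dots,\eps_{i-1})$ with
$\|v_i^*\|>\delta$ everywhere. For $1<p<\infty$, the space $L^p(\mu)$ has
martingale type $\min\{p,2\}$.
\item[(b)] {\rm(See \cite[Section 1.f]{LT}.)} A Banach lattice without
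finite cotype contains, for every $m$, disjoint positive vectors
$x_1,\dots,x_m$ with $\max|t_l|\le\|\sum t_lx_l\|\le2\max|t_l|$ for all
scalars $t_l$.
\item[(c)] {\rm(Maurey, Pietsch; see \cite[Chapters 2 and 11]{DJT}.)} If
$Y$ has cotype $r$ and $r<s<\infty$, then every bounded operator
$C(\Omega)\to Y$ factors through the canonical map
$C(\Omega)\to L^s(\mu)$ for some probability measure $\mu$ on the compact
space $\Omega$.
\end{itemize}
\end{theorem}

\begin{example}\label{ex}
If $Y$ has martingale type $p$, then $M_Y(a)\le c\|a\|_p$. The unit
vectors show that $M_{\ell_p^N}(a)\ge\|a\|_p$. If $Y$ is not
superreflexive, take $v_i^*$ from Theorem \ref{known}(a) and choose
$v_i$ with $\|v_i\|\le a_i$ and $v_i^*(v_i)\ge\delta a_i$. Pairing the
two martingales gives
\[
M_Y(a)\ge\sum_i\E\,v_i^*(v_i)\ge\delta\|a\|_1.
\]
Hence, under \eqref{nondini}, condition \eqref{M} forces $Y$ to be
superreflexive, and so to have finite cotype.
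\end{example}

The martingales produced by paraconvex mappings will have increments
which are small only in the mean. The next lemma shows that this is
enough. It is a martingale analogue of the comparison of random sums in
spaces of finite cotype due to Maurey and Pisier \cite{MP}. We write
$\E_i$ for the conditional expectation at time $i$.

\begin{lemma}\label{mart}
Let $Y$ have cotype $r$ and let $q=2r$. There is $c=c(Y,r)$ such that
every $Y$-valued martingale difference sequence $\xi_1,\dots,\xi_N$ on a
finite probability space with $\E_{i-1}\|\xi_i\|^q\le a_i^q$, where the
$a_i$ are constants, satisfies
\[
\Big\|\sum_i\xi_i\Big\|_{L^r}\le c\,M_Y(a).
\]
\end{lemma}

\begin{proof}
We may assume $Y\ne\{0\}$. Suppose first that $\|\xi_i\|\le a_i/2$
everywhere, and put $f_i=\xi_1+\dots+\xi_i$. Let $\tilde\xi_i$ be a
conditionally independent copy of $\xi_i$. Jensen's inequality and the
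symmetry of $\xi_i-\tilde\xi_i$ give
\[
\E_{i-1}U_i(f_i)\le\E_{i-1}U_i(f_{i-1}+\xi_i-\tilde\xi_i)
\le U_{i-1}(f_{i-1}).
\]
Therefore $\|f_N\|\le M_Y(a)+\sum\eta_i$, where
$\eta_i:=U_i(f_i)-\E_{i-1}U_i(f_i)$ are real martingale differences with
$|\eta_i|\le a_i$. By Burkholder's inequality and \eqref{khin},
\begin{equation}\label{bounded}
\|f_N\|_{L^r}\le c_0M_Y(a),\qquad c_0=c_0(r).
\end{equation}

Now let $\Gamma$ be the supremum of $\|\sum\xi_i\|_{L^r}$ over all
sequences satisfying the hypothesis with the given $a$. Clearly
$\Gamma\le\|a\|_1<\infty$. Fix such a sequence and an integer
$L\ge(12c_r)^q$. Put
\[
\zeta_i:=\xi_i1_{\{\|\xi_i\|>La_i\}},\qquad
\xi_i'':=\zeta_i-\E_{i-1}\zeta_i,\qquad\xi_i':=\xi_i-\xi_i''.
\]
Then $\|\xi_i'\|\le2La_i$, so \eqref{bounded} gives
$\|\sum\xi_i'\|_{L^r}\le4Lc_0M_Y(a)$. The conditional probability that
$\zeta_i\ne0$ is at most $L^{-q}$, and
$\|\E_{i-1}\zeta_i\|\le L^{1-q}a_i$.

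Take $L$ independent copies of the whole process, indexed by $l$, with
the product filtration. Let $E_{i,l}$ be the event that
$\zeta_{i,l'}\ne0$ for some $l'\ne l$. Then
\[
\Big\|\sum_l\zeta_{i,l}\Big\|^q\le
\sum_l\|\zeta_{i,l}\|^q\big(1+L^{q-1}1_{E_{i,l}}\big).
\]
Given the past, $E_{i,l}$ is independent of $\zeta_{i,l}$ and has
probability at most $L^{1-q}$. So the conditional mean of the right side
is at most $2La_i^q$. The martingale differences
$\sigma_i:=\sum_l\xi_{i,l}''$ therefore satisfy
\[
(\E_{i-1}\|\sigma_i\|^q)^{1/q}\le\big((2L)^{1/q}+L^{2-q}\big)a_i
\le3L^{1/q}a_i.
\]
On the other hand, $\sum_i\sigma_i$ is a sum of $L$ independent copies of
the centred variable $\sum_i\xi_i''$. By cotype and symmetrization,
\[
L^{1/r}\Big\|\sum_i\xi_i''\Big\|_{L^r}
\le2c_r\Big\|\sum_i\sigma_i\Big\|_{L^r}\le6c_rL^{1/q}\,\Gamma.
\]
Since $1/r-1/q=1/q$, we get $\|\sum\xi_i''\|_{L^r}\le\Gamma/2$. Hence
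$\Gamma\le4Lc_0M_Y(a)+\Gamma/2$, and the lemma holds with $c=8Lc_0$.
\end{proof}

\section{Convergence of difference quotients}

Let $\D_n$ be the family of closed dyadic subintervals of $[0,1]$ of
length $2^{-n}$. For a curve $F$ and an interval $I=[a,b]$ we write
\[
\phi(I):=\frac{F(b)-F(a)}{b-a}.
\]
In the first two propositions, $F$ satisfies \eqref{def} on an open
interval containing $[-1,2]$. Put $e:=8Ck$ and
$D_n(x):=2^n\Delta_{2^{-n}}F(x)$. Thus $D_n(x)$ is the difference of the
quotients over the two intervals of length $2^{-n}$ which meet at $x$. By
\eqref{second}, $D_n(x)+\omega_ne\in K$. Hence
\[
u_I:=D_n(a)+D_n(b)+2\omega_ne\in K\qquad\text{for }I=[a,b]\in\D_n.
\]
The vector $u_I$ controls the oscillation of the quotients inside $I$. It
can be much larger than $\omega_n$, for example near a corner of $F$. We
show that such an excess is halved, on average, by a subdivision of fixed
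order. This takes the place of monotonicity.

\begin{proposition}\label{step}
Let $Y$ have cotype $r$, let $q=2r$, and let $N=2^i\ge(4c_r\kappa)^q$.
For $I\in\D_n$ put $v_I:=u_I+2N^2\omega_ne$. Then, with $J$ running over
the $N$ intervals of $\D_{n+i}$ contained in $I$,
\[
\max_J\|\phi(J)-\phi(I)\|\le\kappa\|v_I\|,\qquad
\frac1N\sum_J\|u_J\|^q\le2^{-q}\|v_I\|^q.
\]
\end{proposition}

\begin{proof}
Let $I=[a,b]$, and let $x$ run over the points of $2^{-n-i}\mathbb Z$ in
$(a-|I|,b+|I|)$. By \eqref{fejer},
\[
D_n(a)+D_n(b)=\sum_xw_xD_{n+i}(x),\qquad
w_x:=\Big(1-\frac{|x-a|}{|I|}\Big)^++\Big(1-\frac{|x-b|}{|I|}\Big)^+.
\]
We have $w_x=1$ for $x\in I$, and $\sum_xw_x=2N$. The vectors
$p_x:=D_{n+i}(x)+\omega_{n+i}e$ lie in $K$, and
$\omega_{n+i}\le N\omega_n$ by \eqref{ratio}. Consequently,
\begin{equation}\label{sum}
0\le\sum_{x\in I}p_x\le\sum_xw_xp_x
=D_n(a)+D_n(b)+2N\omega_{n+i}e\le v_I.
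\end{equation}

If $J$ lies to the left of $J'$, then $\phi(J')-\phi(J)$ is the sum of
$p_x-\omega_{n+i}e$ over at most $N$ distinct points $x\in I$. It is thus
a difference of two elements of $[0,v_I]$, and belongs to $[-v_I,v_I]$.
Since $\phi(I)$ is the average of the vectors $\phi(J')$, the first
inequality follows from \eqref{normal}.

Next, $u_J$ is the sum of $p_x$ over the two endpoints of $J$. So
\eqref{sum} gives $\sum_Ju_J\le2v_I$, and all sums $\sum_J\pm u_J$ lie in
$[-2v_I,2v_I]$. By cotype and \eqref{normal},
\[
\Big(\sum_J\|u_J\|^q\Big)^{1/q}\le\Big(\sum_J\|u_J\|^r\Big)^{1/r}
\le2c_r\kappa\|v_I\|\le\tfrac12N^{1/q}\|v_I\|.\qedhere
\]
\end{proof}

\begin{proposition}\label{curve}
Let $Y$ have cotype $r$ and let \eqref{M} hold. Then
$F(t)=F(0)+\int_0^tg$ on $[0,1]$ for some $g\in L^r([0,1];Y)$. The norm
of $g$ is bounded in terms of $Y$, $K$, $r$, $\alpha$, $C\|k\|$ and an
upper bound for $\|F\|$ on $[-1,2]$.
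\end{proposition}

\begin{proof}
Take $q$ and $N=2^i$ as in Proposition \ref{step}. Consider the
filtration on $[0,1]$ whose $n$-th $\sigma$-field is generated, up to
null sets, by $\D_{in}$. On $I\in\D_{in}$ define
\[
g_n:=\phi(I),\qquad W_n:=\|u_I\|+2N^2(1+\|e\|)\omega_{in}.
\]
Then $(g_n)$ is a martingale, $W_n>0$, and $W_n\ge\|v_I\|$ on $I$. Put
$b_0:=W_0$ and $b_n:=2N^2(1+\|e\|)\omega_{in}$ for $n\ge1$. These are
constants. Define $\rho_{n+1}\ge0$ and $z_{n+1}$ by
\[
W_{n+1}=\rho_{n+1}W_n+b_{n+1},\qquad g_{n+1}-g_n=W_nz_{n+1}.
\]
By Proposition \ref{step},
\begin{equation}\label{rho}
\E_n\rho_{n+1}^q\le2^{-q},\qquad\|z_{n+1}\|\le\kappa,\qquad
\E_nz_{n+1}=0.
\end{equation}
Solving the recursion, we find
$W_n=\sum_{l=0}^nb_l\rho_{l+1}\cdots\rho_n$. Hence
\[
g_{n+1}-g_n=\sum_{l+j=n}\xi_{l,j},\qquad
\xi_{l,j}:=b_l\,\rho_{l+1}\cdots\rho_{l+j}\,z_{l+j+1}\quad(l,j\ge0).
\]
The variable $\xi_{l,j}$ is measurable at time $l+j+1$, and \eqref{rho}
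gives
\[
\E_l\xi_{l,j}=0,\qquad\E_l\|\xi_{l,j}\|^q\le(\kappa2^{-j}b_l)^q.
\]
So, if $j$ is fixed and $l$ runs through one residue class modulo $j+1$,
the $\xi_{l,j}$ form a martingale difference sequence to which Lemma
\ref{mart} applies. For $n'>n$ we obtain
\begin{equation}\label{cauchy}
\|g_{n'}-g_n\|_{L^r}\le c\kappa\sum_{j\ge0}(j+1)2^{-j}
M_Y\big((b_l)_{l\ge\max\{n-j,0\}}\big).
\end{equation}
By \eqref{M}, the number $M_Y((b_l)_{l\ge0})$ is finite, and every term
of the series tends to $0$ as $n\to\infty$. By dominated convergence,
$(g_n)$ converges in $L^r$ to some $g$.

For dyadic $t$ and large $n$ we have $F(t)-F(0)=\int_0^tg_n$. The
integral formula follows, since $F$ is continuous. The bound on $g$
follows from \eqref{cauchy} with $n=0$.
\end{proof}

\begin{proposition}\label{ae}
Let \eqref{M} hold, let $A\subset\R^d$ be open and convex, and let
$F:A\to Y$ be $\alpha$-$k$ paraconvex. Then $F$ is Fr\'echet
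differentiable almost everywhere, and $\|F'\|\in L^r_{\rm loc}(A)$ for
all $r<\infty$.
\end{proposition}

\begin{proof}
By Example \ref{ex}, $Y$ has cotype $r$ for all large $r$. Fix such an
$r>d$. The assertion is local, and \eqref{def} is inherited by
$x\mapsto F(x_0+\delta x)$ when $0<\delta\le1$. So we may assume that
$[-1,2]^d\subset A$ and work in $Q=(0,1)^d$.

By Lemma \ref{cont}, $F$ is continuous. Proposition \ref{curve} applies,
with a uniform bound, to every line which meets $Q$ and is parallel to an
axis. By the theorems of Lebesgue and Fubini, the partial derivatives
$\partial_jF$ exist almost everywhere in $Q$ and belong to $L^r(Q;Y)$.
Moreover, $y^*\circ F\in W^{1,r}(Q)$ for every $y^*\in Y^*$.

Let $x$ be an $L^r$-Lebesgue point of all $\partial_jF$, and put
$Th:=\sum_jh_j\partial_jF(x)$. Apply Morrey's inequality \cite{EG} to
$y^*\circ(F-T)$ and take the supremum over $\|y^*\|\le1$. For small
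$t=\|h\|$ this gives
\[
\|F(x+h)-F(x)-Th\|\le c\,t\Big(t^{-d}\int_{B(x,2t)}
\sum_j\|\partial_jF-\partial_jF(x)\|^r\Big)^{1/r}=o(t).\qedhere
\]
\end{proof}

\section{Divergence of difference quotients}

We now construct paraconvex curves without directional derivatives. As no
regularity of $\alpha$ is assumed, we use only the scales in
\[
S:=\{m\ge0:\ \omega_m\ge2^{-|n-m|/2}\omega_n\text{ for all }n\ge0\}.
\]

\begin{lemma}\label{scales}
For every $m\ge0$,
\begin{equation}\label{conv}
\sum_{n\in S,\,n\le m}2^{n-m}\omega_n\le\tfrac72\omega_m,\qquad
\sum_{n\in S,\,n>m}2^{m-n}\omega_n\le\tfrac72\omega_m.
\end{equation}
Moreover, $\sum_{n\in S}\omega_n=\infty$. If \eqref{M} fails, then
$\inf_nM_Y\big((\omega_m)_{m\in S,\,m\ge n}\big)>0$.
\end{lemma}

\begin{proof}
By the definition of $S$, from one element of $S$ to the next the number
$2^n\omega_n$ increases, and $2^{-n}\omega_n$ decreases, at least by the
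factor $\sqrt2$. So each sum in \eqref{conv} is at most
$(1-2^{-1/2})^{-1}<7/2$ times its largest term. By \eqref{ratio}, that
term is at most $\omega_m$.

Given $n$, choose $m$ maximizing $2^{-|m-n|/2}\omega_m$. The triangle
inequality shows that $m\in S$. Therefore
\[
\omega_n\le\sum_{j\in\mathbb Z}2^{-|j|/2}\omega'_{n+j},
\]
where $\omega'_m:=\omega_m$ for $m\in S$ and $\omega'_m:=0$ for all other
integers. Together with \eqref{nondini}, this gives the second assertion.
It also gives
\[
M_Y\big((\omega_m)_{m\ge n}\big)\le
\sum_{j\in\mathbb Z}2^{-|j|/2}M_Y\big((\omega'_m)_{m\ge n+j}\big).
\]
If the infimum in the statement is $0$, then $M_Y(\omega')<\infty$ and
the right side tends to $0$ by dominated convergence. So \eqref{M} holds.
\end{proof}

Call a function $h$ from $[0,1]$ to a Banach space an {\em $n$-wave} if
its mean $\av h_I$ vanishes for every $I\in\D_n$ and
$\Lip h\le400\cdot2^n\omega_n$.

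The number $M_Y$ describes sums which are large in the mean, whereas we
need sums which are large at every point. One additional real coordinate,
which records the fluctuation of the Bellman function, achieves this.
Passing from expectations to pathwise inequalities in this way is a
device from sequential prediction; see Rakhlin and Sridharan \cite{RS}.
Here it has to be carried out with Lipschitz functions instead of step
functions.

\begin{lemma}\label{block}
Let $Z$ be a finite-dimensional normed space and let $B\subset S$ be
finite. There are $n$-waves $h_n:[0,1]\to Z\oplus_1\R$, $n\in B$, such
that
\[
\Big\|\sum_{n\in B}h_n(t)\Big\|\ge M_Z\big((\omega_n)_{n\in B}\big)
\qquad\text{for every }t\in[0,1].
\]
\end{lemma}

\begin{proof}
Let $B=\{n_1<\dots<n_N\}$. Put $n_{N+1}:=n_N+1$, $a_i:=\omega_{n_i}$ and
$\lambda_i:=2^{n_i}a_i$. Let $U_i$ be the functions \eqref{bellman} on
$Z$. For an interval $J$, let $\Lambda_J$ be the symmetric tent of height
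$2$ supported on $J$. Thus $\av{\Lambda_J}_J=1$ and
$\Lip\Lambda_J=4/|J|$. Denote the halves of an interval $I$ by $I^\pm$.

We first define the $Z$-valued part. Put $g_0:=0$ and
\[
g_i:=g_{i-1}+\sum_{I\in\D_{n_i}}z_I(\Lambda_{I^+}-\Lambda_{I^-}),
\]
where the vectors $z_I$, $\|z_I\|\le a_i$, are chosen as follows. Write
$\av{g_{i-1}}_{I^\pm}=y\pm w$, and let
$P(z):=\frac12(U_i(y+z)+U_i(y-z))$. Choose $z$ with $\|z\|\le a_i$ and
$P(z)=U_{i-1}(y)$. Since $P$ is even and convex,
$P(w+z)+P(w-z)\ge2P(z)$. So $P(w+z_I)\ge P(z)$ for one of the choices
$z_I=\pm z$. With this choice,
\begin{equation}\label{gain}
\av{g_i}_I=\av{g_{i-1}}_I,\qquad
\tfrac12\big(U_i(\av{g_i}_{I^+})+U_i(\av{g_i}_{I^-})\big)
\ge U_{i-1}(\av{g_{i-1}}_I).
\end{equation}
We have $\Lip(g_i-g_{i-1})\le8\lambda_i$, and hence
$\Lip g_i\le28\lambda_i$ by \eqref{conv}.

We turn to the real coordinate. Put $V_0:=U_0(0)=M_Z(a)$ and, for
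$1\le i\le N$,
\[
V_i:=U_i\circ g_i-\sum_{J\in\D_{n_{i+1}}}\gamma_J\Lambda_J,\qquad
\gamma_J:=\av{U_i\circ g_i}_J-U_i(\av{g_i}_J).
\]
Since $U_i$ is convex and $1$-Lipschitz,
$0\le\gamma_J\le28\lambda_i|J|$. Thus
\[
V_i\le U_i\circ g_i,\qquad\Lip V_i\le140\lambda_i,\qquad
\av{V_i}_J=U_i(\av{g_i}_J)\quad(J\in\D_{n_{i+1}}).
\]
The last equality also holds for $i=0$.

For $I\in\D_{n_i}$ put $c_I:=\av{V_i-V_{i-1}}_I$ and
$y:=\av{g_{i-1}}_I$. Then $c_I$ is the average of
$U_i(\av{g_i}_J)-U_{i-1}(y)$ over the intervals $J\in\D_{n_{i+1}}$
contained in $I$. Jensen's inequality on each half of $I$ and
\eqref{gain} give $c_I\ge0$. Since $\av{g_i}_I=y$ and $U_i\le U_{i-1}$,
we also have $c_I\le28\lambda_i|I|$. The function
\[
\tau_i:=V_i-V_{i-1}-\sum_{I\in\D_{n_i}}c_I\Lambda_I
\]
has mean zero on every $I\in\D_{n_i}$, and
$\Lip\tau_i\le(140+140+112)\lambda_i$. Therefore
$h_{n_i}:=(g_i-g_{i-1},\tau_i)$ is an $n_i$-wave.

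Finally, $\sum_i\tau_i\le V_N-V_0\le\|g_N\|-M_Z(a)$ at every point, so
\[
\Big\|\sum_ih_{n_i}\Big\|\ge\|g_N\|-\sum_i\tau_i\ge M_Z(a).\qedhere
\]
\end{proof}

\begin{proposition}\label{nowhere}
Let $k\in K$. Let $B_1,B_2,\dots$ be nonempty finite subsets of $S$ with
$\max B_j<\min B_{j+1}$, and let $Z_j$ be finite-dimensional normed
spaces. Suppose that the linear operators $T_j:Z_j\oplus_1\R\to Y$ map
the unit ball into $[-k,k]$, that $\|T_jz\|\ge\delta_j\|z\|$ for all $z$,
and that
\[
\eta:=\inf_j\delta_jM_{Z_j}\big((\omega_n)_{n\in B_j}\big)>0.
\]
Then there is $F:[0,1]\to Y$ such that $F$ and $-F$ are $\alpha$-$k$
paraconvex and $F$ has no one-sided derivative at any point. Moreover,
some dyadic martingale $\sum\eps_nv_n$ in $Y$ with $\|v_n\|\le\omega_n$
diverges everywhere.
\end{proposition}

\begin{proof}
The order interval $[-k,k]$ is closed and bounded. Hence it is the unit
ball of a Banach space $(Y_k,\|\cdot\|_k)$ which embeds continuously in
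$Y$. For $n\in B_j$ let $h_n$ be the image under $T_j$ of the wave given
by Lemma \ref{block} for $Z_j$ and $B_j$. For the remaining $n$ put
$h_n=0$. Then $h_n$ is an $n$-wave in $Y_k$. In the norm of $Y$,
\begin{equation}\label{div}
\Big\|\sum_{n\in B_j}h_n(t)\Big\|\ge\eta\qquad
\text{for all }j\text{ and }t.
\end{equation}
Put $c=400$ and $H_n(t):=\int_0^th_n$. Then $\|h_n\|_k\le c\omega_n$ and
$\|H_n\|_k\le c2^{-n}\omega_n$ on $[0,1]$. Define $F:=\sum_{n\in S}H_n$.

Let $2^{-m}\le|s-t|<2^{1-m}$. Between $s$ and $t$, the
$\|\cdot\|_k$-distance of $H_n$ from its chord is at most
\[
\min\big\{2c2^{-n}\omega_n,\ \tfrac18c2^n\omega_n|s-t|^2\big\}
\le2c\,2^{-m}2^{-|n-m|}\omega_n.
\]
By \eqref{conv}, the distance of $F$ from its chord is at most
$14c\,2^{-m}\omega_m\le14c\,\alpha(|s-t|)$. So $F$ and $-F$ satisfy
\eqref{def}.

Let $I\subset[0,1]$ be any interval of length $2^{-m}$ and let $t\in I$.
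For $n\le m$ we have $\|\av{h_n}_I-h_n(t)\|_k\le c2^{n-m}\omega_n$, and
for $n>m$ we have $\|\av{h_n}_I\|_k\le2c2^{m-n}\omega_n$. By
\eqref{conv},
\begin{equation}\label{approx}
\Big\|\phi(I)-\sum_{n\le m}h_n(t)\Big\|_k\le14c\,\omega_m.
\end{equation}
Since $\omega_m\to0$, it follows from \eqref{div} that $\phi(I_m)$
diverges in $Y$ whenever $t\in I_m$ and $|I_m|=2^{-m}$ for all large $m$.
In particular, $F$ has no one-sided derivative at $t$.

The quotients $\phi(I)-\phi([0,1])$, $I\in\D_m$, thus form a dyadic
martingale which diverges everywhere. By \eqref{approx} and
\eqref{ratio}, its $m$-th increment is at most a constant times
$\omega_m$. A suitable multiple of it proves the last assertion.
\end{proof}

\section{Main result}

Recall that cones are closed, convex and normal, and that $\omega_n$ is
defined by \eqref{omega}.

\begin{theorem}\label{main}
Let $Y$ be a Banach space with $\dim Y\ge2$, and let
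$\sum\omega_n=\infty$. The following conditions are equivalent.
\begin{itemize}
\item[(i)] Every dyadic martingale $\sum\eps_nv_n$ in $Y$ with
$\|v_n\|\le\omega_n$ converges almost surely.
\item[(ii)] Condition \eqref{M} holds.
\item[(iii)] For every cone $K\subset Y$, every $k\in K$ and every $d$,
each $\alpha$-$k$ paraconvex mapping $F$ from an open convex subset of
$\R^d$ to $Y$ is Fr\'echet differentiable almost everywhere, with
$\|F'\|\in L^r_{\rm loc}$ for all $r<\infty$.
\item[(iv)] For some cone $K\subset Y$ and some
$k\in\operatorname{int}K$, each $\alpha$-$k$ paraconvex mapping
$F:(0,1)\to Y$ has a one-sided derivative at one point at least.
\end{itemize}
\end{theorem}

\begin{proof}
Fix a closed hyperplane $Z\subset Y$ and an isomorphism
$T:Z\oplus_1\R\to Y$.

Under (ii), the martingales in (i) converge in $L^1$, and hence almost
surely. Proposition \ref{ae} shows that (ii) implies (iii). Condition
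(iii) implies (iv), because $T\{(z,t):\|z\|\le t\}$ is a normal cone with
nonempty interior.

It remains to show that (i) and (iv) fail if (ii) does. Since
$Z\ne\{0\}$, \eqref{khin} gives $M_Y\le c(M_Z+M_\R)\le2cM_Z$. So
\eqref{M} fails for $Z$. By Lemma \ref{scales}, there are $\eta>0$ and
successive finite sets $B_j\subset S$ with
$M_Z((\omega_n)_{n\in B_j})>\eta$. A finite dyadic martingale takes
finitely many values, so the same inequality holds with $Z$ replaced by a
finite-dimensional subspace $Z_j$.

Let $K$ be any cone and let $k\in\operatorname{int}K$. Then $[-k,k]$ is a
neighbourhood of $0$, so a positive multiple of $T$ maps the unit ball
into $[-k,k]$. Its restrictions to the spaces $Z_j\oplus_1\R$ satisfy the
assumptions of Proposition \ref{nowhere}, with $\delta_j$ independent of
$j$. Hence both (i) and (iv) fail.
\end{proof}

\begin{corollary}\label{cor}
\begin{itemize}
\item[(a)] If $Y$ has martingale type $p$ and $\sum\omega_n^p<\infty$,
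then the conditions of Theorem \ref{main} hold.
\item[(b)] For a space of martingale type $2$ they are equivalent to
$\sum\omega_n^2<\infty$. For an infinite-dimensional space $L^p(\mu)$,
$1<p<2$, they are equivalent to $\sum\omega_n^p<\infty$.
\item[(c)] They hold for some $\alpha$ with $\sum\omega_n=\infty$ if and
only if $Y$ is superreflexive.
\end{itemize}
\end{corollary}

\begin{proof}
Use Example \ref{ex}, inequality \eqref{khin} and Theorem
\ref{known}(a). For the sufficiency in (c), take $\alpha(t)=t/|\log t|$
near $0$.
\end{proof}

The positive cone of a Banach lattice usually has empty interior, and
then \eqref{M} is no longer necessary. The exponent $2$ turns out to be
the right one even in $L^1[0,1]$, although Lipschitz curves in this space
can be nowhere differentiable.

\begin{theorem}\label{lattice}
Let $Y$ be a Banach lattice with $\dim Y\ge2$, let $K=Y_+$, and let
$\sum\omega_n=\infty$. The following conditions are equivalent.
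\begin{itemize}
\item[(i)] $Y$ has finite cotype and $\sum\omega_n^2<\infty$.
\item[(ii)] For every $k\in K$ and every $d$, each $\alpha$-$k$
paraconvex mapping from an open convex subset of $\R^d$ to $Y$ is
Fr\'echet differentiable almost everywhere.
\item[(iii)] For every $k\in K$, each $\alpha$-$k$ paraconvex mapping
$F:(0,1)\to Y$ has a one-sided derivative at one point at least.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i), and let $F$ be as in (ii). By Lemma \ref{cont} we may
restrict $F$ to a ball on which $|F|\le e$ for some $e\ge k$, $e\ne0$. By
Kakutani's theorem, the ideal $Y_e$ generated by $e$, with unit ball
$[-e,e]$, is lattice isometric to a space $C(\Omega)$. By Theorem
\ref{known}(c), the inclusion $Y_e\to Y$ can be written as $TR$, where
$R:Y_e\to L^s(\mu)$ is positive, $T:L^s(\mu)\to Y$ is bounded, and
$2<s<\infty$. The mapping $R\circ F$ is $\alpha$-$Rk$ paraconvex with
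respect to the positive cone of $L^s(\mu)$. This space has martingale
type $2$, so it satisfies \eqref{M}. By Proposition \ref{ae}, $R\circ F$
is differentiable almost everywhere, and so is $F=T\circ R\circ F$. This
proves (ii), which clearly implies (iii).

Suppose that $\sum\omega_n^2=\infty$. Two disjoint nonzero positive
vectors of $Y$ span a sublattice whose positive cone has nonempty
relative interior. By \eqref{khin}, this plane fails \eqref{M}. By
Theorem \ref{main}, it contains a curve which violates (iii).

Suppose that $Y$ does not have finite cotype. By Lemma \ref{scales},
there are successive finite sets $B_j\subset S$ with
$\sum_{n\in B_j}\omega_n\ge2^j$. For $Z_j:=\ell_1^{|B_j|}$ we have
$M_{Z_j}((\omega_n)_{n\in B_j})\ge2^j$. The space $Z_j\oplus_1\R$ embeds
isometrically in some $\ell_\infty^m$. Theorem \ref{known}(b) therefore
gives a linear operator $R_j:Z_j\oplus_1\R\to Y$ and a vector
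$e_j=x_1+\dots+x_m\ge0$ such that
\[
\|e_j\|\le2,\qquad|R_jz|\le\|z\|e_j,\qquad\|R_jz\|\ge\|z\|.
\]
Proposition \ref{nowhere} applies with $k=\sum_j2^{-j}e_j$,
$T_j=2^{-j}R_j$ and $\delta_j=2^{-j}$. Hence (iii) fails.
\end{proof}

\begin{remark}
Let $Y=\R$ and $K=\R_+$. Under \eqref{nondini}, all $\alpha$-paraconvex
functions are differentiable almost everywhere if and only if
$\sum\omega_n^2<\infty$. Sufficiency is Proposition \ref{ae}. For
necessity, take a suitable coordinate of a nowhere differentiable
paraconvex curve in the lattice $\R^2$.

However, points of differentiability always exist, by Rajchman's argument
for smooth functions (see \cite[Chapter II]{Zy}). Indeed, if a paraconvex
function on an open interval is not convex, then after subtraction of an
affine function it has an interior local maximum, and \eqref{second}
forces the derivative to exist there. Thus the assumption $\dim Y\ge2$
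cannot be dropped from the two theorems.
\end{remark}

\begin{remark}
Let $F$ be $\alpha$-$k$ paraconvex on an open convex subset $A$ of an
arbitrary normed space, and let $\|h\|=1$. Under the conditions of
Theorem \ref{main} or Theorem \ref{lattice}, the directional derivative
$F'(x;h)$ exists at almost every point $x\in A$ of every line parallel to
$h$. We make no claim about G\^ateaux differentiability on
infinite-dimensional domains.
\end{remark}

\begin{remark}
The lattice $(\bigoplus_n\ell_\infty^n)_{\ell_2}$ is separable and
reflexive, and it does not have finite cotype. By Theorem \ref{lattice}
and Remark \ref{dini}, the word ``strongly'' can be removed from the
theorem of Bednarczuk and Le\'sniewski \cite{BL1}, for open domains,
exactly when $\sum\omega_n<\infty$. For every other modulus its
conclusion can fail at all points of a curve in this one space.
\end{remark}

\end{document}
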